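\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dA}[1]{|#1|_{\A}}
\newcommand{\xo}{x_{\circ}}

\begin{document}

\title{Zeno-Free Model Predictive Control of Hybrid Dynamical Systems:\\ A Converse Theorem and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model predictive control (MPC) of hybrid plants is known to be stabilizing in hybrid time, which permits infinitely many jumps in finite ordinary time. This paper studies when MPC can avoid such Zeno behavior. The target is compact, and the plant has closed flow and jump sets, continuous maps, locally bounded inputs, and convex velocity-cost sets. Suppose that each state near the target admits a convergent Zeno-free solution with small overshoot and cost. Then hybrid MPC, with five auxiliary scalar states and a lower semicontinuous terminal cost, can be made stabilizing and Zeno-free for every prediction horizon and re-optimization schedule. It succeeds from every state that can be steered to the target at finite cost, with arbitrarily small additional cost. No dwell-time bound is assumed, and none need exist. When costs are disregarded, the local condition is also necessary. Without that condition, MPC can still succeed from almost every state that admits a convergent Zeno-free solution of finite cost. The exceptional set cannot be removed. For a five-dimensional plant with linear maps and polyhedral cones, every point of a polytope admits such a solution, yet every Borel measurable controller is Zeno from some of these points.
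\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Sanfelice and Alt{\i}n \cite{SA} recently developed MPC for hybrid plants
\begin{equation}\label{eq:H}
\HS:\left\{\begin{aligned}
\dot x&=f(x,u) & (x,u)&\in C\\
x^+&=g(x,u) & (x,u)&\in D.
\end{aligned}\right.
\end{equation}
Their prediction horizon limits both the flow time $t$ and the number of jumps $j$, and their theorem gives convergence as $t+j\to\infty$. This accommodates a ball that bounces to rest. It also allows the controller to reach its goal by jumping infinitely often while $t$ stays bounded. When jumps are switches, transmissions, or impulses, such a solution cannot be executed. In \cite{SA}, divergence of $t$ along closed-loop solutions appears as a hypothesis, called persistence of flows, and is usually inherited from the plant. We ask whether it can be achieved by design whenever the plant allows it.

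The established remedies limit the rate of jumps in advance. They include temporal regularization \cite{JELS}, average dwell time \cite{HM}, and MPC with dwell-time or token-bucket constraints \cite{MMA,WMA}. These are sufficient conditions, and Example~\ref{ex:euclid2} shows that they can exclude almost every initial state of a plant that is Zeno-free controllable everywhere. Optimization itself may favor Zeno solutions \cite{CO}. Caponigro et al.\ \cite{CGPT} remove them from open-loop problems by penalizing switches, and prove convergence of the optimal cost as the penalty vanishes.

For differential equations, Clarke, Ledyaev, Sontag, and Subbotin \cite{CLSS} showed that asymptotic controllability implies feedback stabilizability. We are not aware of a counterpart for Zeno-free stabilization of \eqref{eq:H}. The difficulty is that a limit of Zeno-free solutions can be Zeno. The compactness arguments that produce optimal hybrid inputs \cite{G19,AS23} therefore lose the property of interest.

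\subsection{Contributions}

We work with a compact target and the regularity conditions in Assumption~\ref{as:reg}. As in \cite{SA}, the model is exact and the controller chooses between flowing and jumping where both are possible.
\begin{enumerate}
\item We add five scalar states to the plant and give a condition on the terminal cost under which the algorithm of \cite{SA} is Zeno-free, for every horizon and every choice of re-optimization times (Theorem~\ref{thm:suff}). The rate of jumps is not constrained.
\item This condition can always be met if the plant is locally Zeno-free controllable (Theorem~\ref{thm:conv}). The closed loop then matches, to any prescribed accuracy, the overshoot and cost of any convergent solution of finite cost, Zeno or not. When costs are disregarded, local Zeno-free controllability is necessary and sufficient for Zeno-free stabilization (Corollary~\ref{cor:iff}).
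\item With no controllability assumption, MPC with auxiliary states can serve almost every state that admits a convergent Zeno-free solution of finite cost (Theorem~\ref{thm:ae}).
\item There is a plant with linear maps and polyhedral cones for which no Borel controller serves all such states, even with memory and randomization (Theorem~\ref{thm:no}). This rules out MPC with semicontinuous data (Corollary~\ref{cor:no}).
\end{enumerate}
Theorems~\ref{thm:conv} and~\ref{thm:ae} are existence results, like converse Lyapunov theorems. Their terminal costs are value functions and need not be continuous.

Several ideas are borrowed. Expressing divergence of time through a recurring clock event is standard for timed games \cite{dA1}, and discounting has been used for recurrence objectives \cite{dA2}. Our auxiliary states combine these devices with a contraction constraint \cite{KM} and a performance budget, as in resource-aware MPC \cite{GH}. The proof of Theorem~\ref{thm:ae} follows Choquet's capacitability argument \cite{Kechris}. Theorem~\ref{thm:no} builds on a theorem of Kleene \cite{Mosch}, on the high undecidability of recurrence for nondeterministic machines \cite{Harel,AH}, and on the encoding of counters in hybrid automata \cite{HKPV}. Borel policies were known to fail for abstract Borel constraints \cite{Blackwell}. Here they fail for a fixed plant with rational polyhedral data and finitely many input values.

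\subsection{Organization of the Paper}

Section~\ref{sec:back} recalls hybrid plants and hybrid MPC, and Section~\ref{sec:as} states the assumptions. Section~\ref{sec:ocp} treats existence and feasibility. Section~\ref{sec:main} contains the design and the converse theorem. Section~\ref{sec:beyond} drops local controllability. Two auxiliary proofs are in the Appendix.

\section{Background on Hybrid Control Systems}\label{sec:back}

We write $\N=\{0,1,\dots\}$. The target $\A\subset\R^n$ is nonempty and compact, and $\dA{x}$ is the distance from $x$ to $\A$. The projection $(x,u)\mapsto x$ is denoted $\Pi$, and ``lsc'' stands for lower semicontinuous.

\subsection{Hybrid Control Systems}

A solution $(x,u)$ to \eqref{eq:H} is understood as in \cite{SA}. It is defined on a hybrid time domain and starts in $C\cup D$. It satisfies the first line of \eqref{eq:H} almost everywhere on intervals of flow, with a measurable input, and the second line at jumps. A solution is
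\begin{itemize}
\item \emph{complete} if its domain is unbounded;
\item \emph{Zeno-free} if its domain is unbounded in $t$;
\item \emph{Zeno} if it is complete and not Zeno-free;
\item \emph{convergent} if it is complete and $\dA{x(t,j)}\to0$ as $t+j\to\infty$.
\end{itemize}
As in \cite{GST}, a solution that eventually only jumps counts as Zeno. A Zeno-free solution jumps finitely often on each bounded interval of ordinary time.

Stage costs $L_C:C\to\R_{\ge0}$ and $L_D:D\to\R_{\ge0}$ are given, and either may vanish identically. The \emph{cost} of a solution is the integral of $L_C$ over its flows plus the sum of $L_D$ over its jumps. Its \emph{peak} is the supremum of $\dA{x(t,j)}$.

\begin{example}[Hold or Halve]\label{ex:halve}
Let $x\in\R$ and $\A=\{0\}$. At every state, the controller may flow with $\dot x=0$ or jump with $x^+=x/2$. Jumping once per second gives a convergent Zeno-free solution. \hfill$\triangle$
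\end{example}

\begin{example}[Euclidean Resets]\label{ex:euclid}
Let $x=(z,\theta)\in\R^2_{\ge0}\times[0,1]$ and $\A=\{0\}\times[0,1]$, with flows $\dot z=-z$, $\dot\theta=1$. Jumps require $\theta=1$, and the input selects one of
\[
\begin{aligned}
z^+&=(z_1-z_2,z_2), & \theta^+&=1 &&\text{if } z_1\ge z_2,\\
z^+&=(z_2,z_1), & \theta^+&=0 &&\text{if } z_1\le z_2,\\
z^+&=z, & \theta^+&=0 &&\text{if } z_2=0.
\end{aligned}
\]
If $z_2>0$, finitely many subtractions enable a swap. If $z_2=0$, the third rule applies. Hence every state admits a Zeno-free solution, and it satisfies $|z(t,j)|\le e^{-t}|z(0,0)|$. \hfill$\triangle$
\end{example}

\subsection{Hybrid MPC}

A \emph{prediction horizon} \cite{SA} is a set
\[
\T=\bigcup_{j=0}^{J}\big([t_{j+1},t_j]\times\{j\}\big),\quad t_0\ge\dots\ge t_{J+1}=0.
\]
We always take $t_1>0$, so that $t+j\ge\min\{t_1,1\}>0$ on $\T$.

Fix a terminal set $X\subset\Pi(C\cup D)$ and a terminal cost $V:X\to\R_{\ge0}$. A \emph{plan} is a solution with compact domain whose terminal time is in $\T$ and whose terminal state is in $X$. Its objective $\J$ is its cost plus $V$ at its terminal state. A state is \emph{feasible} if some plan starts there, and $\J^*$ denotes the infimum of $\J$ over those plans.

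A \emph{closed-loop solution} is a complete solution obtained by concatenating infinitely many nontrivial initial portions of optimal plans. The portions may have any lengths, so a statement about all closed-loop solutions covers all re-optimization schedules.

\begin{example}[Hold or Halve (revisited)]\label{ex:halve2}
Apply hybrid MPC directly to Example~\ref{ex:halve} from $\xo\ne0$, with any data for which optimal plans exist along the way. Whenever the chosen plan begins with a jump, execute that jump and re-optimize. If this continues forever, the result is Zeno. Otherwise, some $x\ne0$ has an optimal plan that begins with a flow, and repeating that flow gives a constant closed-loop solution. No choice of costs and horizon makes all closed-loop solutions both convergent and Zeno-free. Auxiliary states are therefore needed. \hfill$\triangle$
\end{example}

\section{Main Assumptions}\label{sec:as}

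\begin{assumption}[Regularity]\label{as:reg}
The sets $C$ and $D$ are closed, and $f,g,L_C,L_D$ are continuous. The inputs $u$ with $(x,u)\in C\cup D$ are bounded when $x$ ranges over a bounded set. For each $x$, the set
\[
\{(f(x,u),e):(x,u)\in C,\ e\ge L_C(x,u)\}
\]
is convex.
\end{assumption}

Under this assumption $\Pi(C\cup D)$ is closed, and we can fix a continuous function $\Lambda$ with $L_C(x,u)\le\Lambda(x)$ on $C$.

\begin{assumption}[Local Zeno-Free Controllability]\label{as:loc}
There are $\rho\in\mathcal K_\infty$ and $\bar\ell>0$ such that each $\xo\in\Pi(C\cup D)$ with $\rho(\dA{\xo})\le\bar\ell$ admits a convergent Zeno-free solution whose peak and cost are both at most $\rho(\dA{\xo})$.
\end{assumption}

Enlarging $\rho$, we take $\rho(s)\ge s$. Neither the speed of convergence nor the number of jumps per second has to be uniform in $\xo$.

\begin{example}[Euclidean Resets (revisited)]\label{ex:euclid2}
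With $L_C=|z|$ and $L_D=0$, Example~\ref{ex:euclid} satisfies both assumptions, with $\rho(s)=s$. Let $z_1/z_2$ be irrational, with continued fraction $[a_0;a_1,\dots]$. The maximal state trajectory is then unique. Its jumps come in bursts one second apart, and burst $k$ has $a_k+1$ jumps.

For almost every ratio, $a_k\ge k\log k$ infinitely often \cite[Thm.~30]{Khinchin}. From almost every state, therefore, no complete solution obeys an average dwell-time bound $j\le N_0+\nu t$, whatever $N_0$ and $\nu$ are. Given any nondecreasing $\varphi$, choosing $a_k>k+\varphi(k+1)$ for large $k$ gives a dense set of states that violate every bound $j\le N_0+\varphi(t)$. \hfill$\triangle$
\end{example}

We use the control Lyapunov condition of \cite{SA} in integrated form.

\begin{definition}[Terminal Pair]\label{def:pair}
The pair $(X,V)$ is a \emph{terminal pair} if $X$ is closed, $V$ is lsc, and each $\xo\in X$ admits a complete solution that stays in $X$ and satisfies
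\begin{equation}\label{eq:clf}
\big(\text{cost up to }(t,j)\big)+V(x(t,j))\le V(\xo)
\end{equation}
throughout its domain. We call it a \emph{terminal solution}.
\end{definition}

\section{Properties of the Optimal Control Problem}\label{sec:ocp}

The following two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:comp}
Let Assumption~\ref{as:reg} hold. Let $(x_k,u_k)$ be solutions whose states are bounded, uniformly in $k$, on each bounded set of hybrid times. Suppose that they are all complete, or that they all have compact domains contained in one bounded set. Then there are a subsequence and a solution $(x,u)$ of the same kind such that:
\begin{enumerate}
\item $x_k(0,0)\to x(0,0)$, and each $(t,j)\in\operatorname{dom}x$ admits $t_k\to t$ with $x_k(t_k,j)\to x(t,j)$;
\item the cost of $(x,u)$ is at most the lower limit of the costs of the original sequence;
\item in the compact case, the terminal times, the terminal states, and the states after each jump converge to those of $x$.
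\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hor}
Let $(t,j)$ be componentwise no larger than some point of $\T$. Every unbounded hybrid time domain containing $(t,j)$ meets $\T$ at or after $(t,j)$.
\end{lemma}

Call a plant \emph{confined} if, for each bounded set of initial states, the solutions that remain in $\Pi(C\cup D)$ have uniformly bounded costs, and uniformly bounded states on each bounded set of hybrid times. Let $X_\infty$ be the set of states that admit a complete solution, and let $V_\infty$ be the infimal cost of complete solutions.

\begin{proposition}\label{prop:ocp}
Consider a confined plant satisfying Assumption~\ref{as:reg}, and any prediction horizon.
\begin{enumerate}
\item For every terminal pair, the states in $X$ are feasible and satisfy $\J^*\le V$. Every state along a plan is feasible. Every feasible state admits an optimal plan and a closed-loop solution.
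\item $(X_\infty,V_\infty)$ is a terminal pair.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:hor}, a terminal solution can be stopped on $\T$. This gives a plan with $\J\le V$. From a point along a plan, follow the rest of the plan and then a terminal solution. Lemma~\ref{lem:hor} allows us to stop on $\T$ during the second part, so that point is feasible. Lemma~\ref{lem:comp}, applied to a minimizing sequence, gives an optimal plan, because $\T$ is compact, $X$ is closed, and $V$ is lsc. Executing successive optimal plans in full gives a closed-loop solution.

For item~2, let $x_k\in X_\infty$ converge to $\xo$. Apply Lemma~\ref{lem:comp} to complete solutions from $x_k$ with costs at most $V_\infty(x_k)+1/k$. This shows that $X_\infty$ is closed and $V_\infty$ is lsc. Taking $x_k=\xo$ shows that the infimum is attained. Every tail of a minimizing solution is complete and costs at least the value of $V_\infty$ at its initial state, which gives \eqref{eq:clf}.
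\end{IEEEproof}

\section{Zeno-Free Asymptotic Stability}\label{sec:main}

\subsection{The Supervised Plant}

Fix $\rho\in\mathcal K_\infty$ with $\rho(s)\ge s$, and fix $\bar\ell>0$. We add a timer $\tau$, a radius $r$, a cost budget $b$, a level $\ell$, and a weight $w$. The state $\xi=(x,\tau,r,b,\ell,w)$ may flow or jump only in the closed set
\begin{multline*}
S=\{\xi: x\in\Pi(C\cup D),\ \dA{x}\le r,\ \tau\ge0,\\
b\ge0,\ \ell\in[0,\bar\ell],\ w\in[0,1]\}.
\end{multline*}
The \emph{supervised plant} $\widehat\HS$ has three kinds of evolution. Components that are not mentioned stay constant.
\begin{itemize}
\item \emph{Flow.} For $(x,u)\in C$ and an auxiliary input $e\in[L_C(x,u),\Lambda(x)]$,
\[
\dot x=f(x,u),\quad\dot\tau=1,\quad\dot b=-e,\quad\dot w=-w.
\]
The stage cost is $w$.
\item \emph{Plant jump.} For $(x,u)\in D$,
\[
x^+=g(x,u),\quad b^+=b-L_D(x,u),\quad w^+=w/2.
\]
The stage cost is $w/2$.
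\item \emph{Checkpoint.} If $\tau\ge1$ and $\rho(\dA{x})\le\ell$,
\[
\tau^+=0,\quad r^+=b^+=\ell,\quad\ell^+=\ell/2,\quad w^+=w/2.
\]
The stage cost is zero.
\end{itemize}
A binary input distinguishes the two kinds of jump, and unused inputs are set to zero. The input $e$ serves only to preserve convexity. If $\HS$ satisfies Assumption~\ref{as:reg}, then so does $\widehat\HS$. Moreover, $\widehat\HS$ is confined, since its cost is at most $1$, $\tau$ grows at unit rate, and $\max\{r,\ell\}$ and $\max\{b,\ell\}$ never increase.

Deleting the checkpoints and the auxiliary components from a solution to $\widehat\HS$ gives a solution to $\HS$, its \emph{projection}. Let $P\subset S$ be the set of states with $w>0$ that result from a checkpoint.

The original costs act through the budget $b$, while the objective favors early checkpoints. The supervised plant may still have Zeno solutions. We show that MPC never selects them.

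\subsection{A Sufficient Condition}

\begin{theorem}\label{thm:suff}
Let $\HS$ satisfy Assumption~\ref{as:reg}. Let $(X,V)$ be a terminal pair for $\widehat\HS$ such that
\begin{equation}\label{eq:strict}
P\subset X\quad\text{and}\quad V(\xi)<w\quad\forall\xi\in P.
\end{equation}
Take any prediction horizon and any feasible state $\xi_\circ=(\xo,0,r_\circ,b_\circ,\ell_\circ,1)$ with $\J^*(\xi_\circ)<1$. Then closed-loop solutions from $\xi_\circ$ exist. The projection of each is Zeno-free and convergent, with
\begin{equation}\label{eq:bounds}
\text{peak}\le\max\{r_\circ,\ell_\circ\},\qquad
\text{cost}\le b_\circ+2\ell_\circ.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Existence follows from Proposition~\ref{prop:ocp}.

\emph{Step 1: Rewriting the objective.}
Assign to each checkpoint the \emph{reward} $w/2$, where $w$ is the weight just before it. On flows and plant jumps, the cost incurred equals the decrease of $w$. At a checkpoint, the reward equals that decrease. Let $\Gamma(\xi)=w-V(\xi)$. Define the \emph{payoff} of a solution with compact domain that ends in $X$ as its total reward plus $\Gamma$ at its terminal state. A plan with initial weight $w$ then satisfies
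\[
\J=w-\text{payoff}.
\]
Optimal plans thus maximize the payoff, and the maximum satisfies
\begin{equation}\label{eq:Gw}
\Gamma^*(\xi):=w-\J^*(\xi)\le w.
\end{equation}
By \eqref{eq:clf}, every truncation of a terminal solution from $\xi$ has payoff at least $\Gamma(\xi)$.

\emph{Step 2: Remainders of optimal plans.}
Consider an optimal plan from a state $\xi$ with $\Gamma^*(\xi)>0$. Its weight is positive throughout. Let $\xi'$ be its state at some time $(t,j)$, and let $p$ be the payoff of the remainder of the plan from $(t,j)$. Extending this remainder by a terminal solution, as in Proposition~\ref{prop:ocp}, gives
\begin{equation}\label{eq:shift}
\Gamma^*(\xi')\ge p.
\end{equation}

We claim that $p>0$. If no checkpoint precedes $(t,j)$, then $p=\Gamma^*(\xi)$. Otherwise, let $(t'',j'')$ be the time just after the last such checkpoint, and let $\xi''\in P$ be the state there. No reward is collected between $(t'',j'')$ and $(t,j)$, so the remainder from $(t'',j'')$ also has payoff $p$. Replace that remainder by a terminal solution from $\xi''$, stopped on $\T$ using Lemma~\ref{lem:hor}. This gives another plan from $\xi$. Optimality and \eqref{eq:strict} imply $p\ge\Gamma(\xi'')>0$.

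\emph{Step 3: Checkpoints recur.}
Let $\xi_i$ be the states of a closed-loop solution at its optimization times $(T_i,J_i)$. By Step~2 and induction, $\Gamma^*(\xi_i)>0$ for all $i$. Suppose that no checkpoint occurs after $(T_k,J_k)$. Then \eqref{eq:shift}, with $p=\Gamma^*(\xi_i)$, shows that $\Gamma^*(\xi_i)$ is nondecreasing for $i\ge k$. By \eqref{eq:Gw},
\[
0<\Gamma^*(\xi_k)\le\Gamma^*(\xi_i)\le e^{-T_i}2^{-J_i}\quad\forall i\ge k.
\]
This contradicts $T_i+J_i\to\infty$. Hence there are infinitely many checkpoints.

\emph{Step 4: The projection.}
Checkpoints are at least one second apart, so the projection is Zeno-free. A complete solution stays in $S$. Immediately after checkpoint $k\ge1$, we have $r=b=2^{1-k}\ell_\circ$. The constraint $\dA{x}\le r$ gives convergence and the bound on the peak. Since $b\ge0$, the cost of the projection is at most $b_\circ+\sum_{k\ge1}2^{1-k}\ell_\circ$.
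\end{IEEEproof}

\begin{example}[Hold or Halve (revisited)]
In Example~\ref{ex:halve}, take $L_C=L_D=0$, $\rho(s)=s$, and $X=\{\xi\in S:|x|\le2\ell\}$. Let $\chi=0$ if $|x|\le\ell$ and $\chi=1$ otherwise, and define the lsc function
\[
V(\xi)=w-2^{-1-\chi}e^{-\max\{1-\tau,0\}}w.
\]
Consider the policy that jumps if $\chi=1$, flows until $\tau\ge1$, takes a checkpoint, and repeats. It keeps $\Gamma$ constant until the checkpoint and then collects that amount as reward. Hence $(X,V)$ is a terminal pair satisfying \eqref{eq:strict}, and the obstruction of Example~\ref{ex:halve2} disappears. \hfill$\triangle$
\end{example}

\subsection{The Converse Theorem}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:reg} and~\ref{as:loc} hold, and construct $\widehat\HS$ with the corresponding $\rho$ and $\bar\ell$. Then $\widehat\HS$ has a terminal pair satisfying \eqref{eq:strict}. With this pair and any prediction horizon, closed-loop solutions exist and all their projections are convergent and Zeno-free in each of the following cases, where $\tau=0$ and $w=1$ initially.
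\begin{enumerate}
\item The state $\xo\in\Pi(C\cup D)$ satisfies $\rho(\dA{\xo})\le\bar\ell$, and $r_\circ=b_\circ=\ell_\circ=\rho(\dA{\xo})$. The projections have peak at most $\rho(\dA{\xo})$ and cost at most $3\rho(\dA{\xo})$.
\item The state $\xo$ admits a convergent solution, possibly Zeno, with peak at most $R$ and cost at most $B<\infty$. The level $\ell_\circ\in(0,\bar\ell]$ is arbitrary, $r_\circ=\max\{R,\ell_\circ\}$, and $b_\circ=B+\ell_\circ$. The projections have peak at most $\max\{R,\ell_\circ\}$ and cost at most $B+3\ell_\circ$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take the pair $(X_\infty,V_\infty)$ of $\widehat\HS$, which is a terminal pair by Proposition~\ref{prop:ocp}. Call $\xi\in S$ \emph{ready} if
\[
\rho(\dA{x})\le\min\{r,b,\bar\ell\}
\]
and either $\ell>0$ or $x\in\A$. From a ready state, follow the solution in Assumption~\ref{as:loc} with $e=L_C(x,u)$. The state stays in $S$, and $\tau\to\infty$. If $\ell>0$, convergence eventually gives $\rho(\dA{x})\le\ell$. If $x\in\A$, the solution has peak zero and this inequality always holds. In both cases a checkpoint is reached.

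Every state in $P$ is ready. Repeating the construction, each ready state admits a complete solution with infinitely many checkpoints. If its initial weight $w$ is positive, the cost of this solution in $\widehat\HS$ is $w$ minus a positive total reward. Hence the state belongs to $X_\infty$ and satisfies $V_\infty<w$. This proves \eqref{eq:strict}.

The initial state in case~1 is ready. In case~2, follow the given solution until $\rho(\dA{x})\le\ell_\circ$. The state stays in $S$, and at that time $r,b\ge\ell_\circ$, so a ready state has been reached. In both cases, therefore, $\xi_\circ\in X_\infty$ and
\[
\J^*(\xi_\circ)\le V_\infty(\xi_\circ)<1.
\]
Theorem~\ref{thm:suff} applies, and \eqref{eq:bounds} gives the stated bounds.
\end{IEEEproof}

Since $\ell_\circ$ is arbitrary in case~2, excluding Zeno solutions does not raise the infimal cost of convergent solutions under these assumptions.

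Following the stability notion in \cite{SA}, say that a family of solutions to $\HS$ \emph{stabilizes $\A$ without Zeno behavior} if three properties hold:
\begin{enumerate}
\item[(E)] Each state in $\Pi(C\cup D)$ close enough to $\A$ starts some member.
\item[(S)] For each $\varepsilon>0$ there is $\delta>0$ such that members starting within $\delta$ of $\A$ have peak at most $\varepsilon$.
\item[(Z)] Every member is convergent and Zeno-free.
\end{enumerate}

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{as:reg} hold with $L_C=L_D=0$. The following are equivalent:
\begin{enumerate}
\item Some family of solutions stabilizes $\A$ without Zeno behavior.
\item Assumption~\ref{as:loc} holds.
\item For some supervised plant, terminal pair, and initialization, and for every prediction horizon, the projections of all closed-loop solutions stabilize $\A$ without Zeno behavior.
\end{enumerate}
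\end{corollary}

\begin{IEEEproof}
Given item~1, consider the supremum of the peaks of members starting within distance $s$ of $\A$. It is nondecreasing in $s$ and tends to zero with $s$. Near zero it is therefore bounded by a class-$\mathcal K_\infty$ function, and (E) and (Z) give item~2. Case~1 of Theorem~\ref{thm:conv} gives item~3, which implies item~1.
\end{IEEEproof}

\section{Plants Without Local Controllability}\label{sec:beyond}

Assumption~\ref{as:loc} fails if some states arbitrarily close to $\A$ admit no Zeno-free solution. The controller must then avoid those states forever.

\subsection{Almost Every State Can Be Served}

Let $\varphi,\beta:\R_{\ge0}\to\R_{>0}$ be continuous, with $\varphi$ nondecreasing and $\beta$ nonincreasing with limit zero. Define a plant $\HS_{\varphi,\beta}$ with state $(x,s,i,r,b,m)$ as follows. The components $x$ and $b$ evolve as in the flows and plant jumps of $\widehat\HS$. The component $s$ counts flow time, $i$ counts jumps, and $r$ and $m$ are constant. Flows and jumps are restricted to the set where the auxiliary states are nonnegative and
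\begin{equation}\label{eq:env}
i\le m+\varphi(s),\qquad \dA{x}\le\min\{r,m\beta(s)\}.
\end{equation}
The stage costs are $L_C$ and $L_D$. This plant inherits Assumption~\ref{as:reg} and is confined.

\begin{theorem}\label{thm:ae}
Let Assumption~\ref{as:reg} hold, and let $\mu$ be a locally finite Borel measure on $\R^n$, such as Lebesgue measure. There are $\varphi$, $\beta$, a terminal pair for $\HS_{\varphi,\beta}$, and a $\mu$-null set $\mathcal N$ with the following property.

Let $\xo\notin\mathcal N$ admit a convergent Zeno-free solution with peak at most $R$ and cost at most $B$, where $R,B\ge0$ are rational. For all sufficiently large $m$ and every prediction horizon, closed-loop solutions from $(\xo,0,0,R,B,m)$ exist. The plant component of each is convergent and Zeno-free, with peak at most $R$ and cost at most $B$.
\end{theorem}

\begin{IEEEproof}
For integers $k,N\ge1$, say that a complete solution to $\HS$ has property $Q_k(N)$ if, on its domain,
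\[
t<k\ \Rightarrow\ j\le N,\qquad
t>N\ \Rightarrow\ \dA{x(t,j)}\le1/k.
\]
This property weakens as $N$ grows. It passes to the limits in Lemma~\ref{lem:comp}, because the inequalities on $t$ are strict. A complete solution is convergent and Zeno-free exactly when, for each $k$, it has $Q_k(N)$ for some $N$.

\emph{Step 1: Uniform bounds on a large compact set.}
Fix $R$, $B$, and an integer $h\ge1$. Call a solution \emph{good} if it is convergent and Zeno-free, with peak at most $R$ and cost at most $B$. The set $Z$ of initial states of good solutions is bounded, so its outer measure $\mu^*(Z)$ is finite.

The outer measure $\mu^*$ is continuous along increasing unions of arbitrary sets. We can therefore choose $N_1,N_2,\dots$ successively so that
\[
\mu^*(Z_k)>\mu^*(Z)-1/h,
\]
where $Z_k$ is the set of initial states of good solutions having all of $Q_1(N_1),\dots,Q_k(N_k)$. The closures $\overline{Z_k}$ are nested and compact. Their intersection $F_h$ thus satisfies $\mu(F_h)\ge\mu^*(Z)-1/h$.

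Each $\xo\in F_h$ is a limit of points $x_k\in Z_k$. Apply Lemma~\ref{lem:comp} to the corresponding solutions. The limit starts at $\xo$, has $Q_k(N_k)$ for every $k$, and respects the bounds $R$ and $B$. It is good, so $F_h\subset Z$.

The Borel set $F=\bigcup_hF_h\subset Z$ has measure $\mu^*(Z)$. Since $\mu^*(Z)=\mu(F)+\mu^*(Z\setminus F)$, the set $Z\setminus F$ is null. Let $\mathcal N$ be the union of these null sets over rational $R$ and $B$.

\emph{Step 2: One pair of envelopes.}
Step~1 produces countably many sequences, which we list as $(N^\nu_k)_k$, $\nu\ge1$. Choose a strictly increasing integer sequence with $N_k^*\ge\max_{\nu\le k}N_k^\nu$. Choose $\varphi$ and $\beta$ such that
\[
\varphi(t)\ge N^*_{\lfloor t\rfloor+1},\qquad\beta(N^*_{k+1})=1/k.
\]
Consider a good solution with $Q_k(N_k^\nu)$ for all $k$. It satisfies $j\le\varphi(t)$ for $t\ge\nu$, and $j\le N^\nu_\nu$ for $t<\nu$. For $k\ge\nu$ and $t\in(N_k^*,N_{k+1}^*]$, it satisfies $\dA{x}\le1/k\le\beta(t)$. Hence it obeys \eqref{eq:env} with $s=t$, $i=j$, and $r=R$ whenever
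\[
m\ge\max\{N_\nu^\nu,\ R/\beta(N^*_\nu)\}.
\]

\emph{Step 3: The controller.}
Use the terminal pair $(X_\infty,V_\infty)$ of $\HS_{\varphi,\beta}$. By Steps~1 and~2, the stated initial condition belongs to $X_\infty$ for large $m$. Proposition~\ref{prop:ocp} gives closed-loop solutions. They are complete, so they satisfy \eqref{eq:env} and $b\ge0$ throughout. The first inequality in \eqref{eq:env} forces $t\to\infty$. The second gives convergence and the bound on the peak, and the budget bounds the cost.
\end{IEEEproof}

\subsection{Not Every State Can Be Served}

Consider a plant whose maximal solutions from a set $K$ all have infinitely many jumps. A \emph{Borel controller} on $K$ assigns a maximal solution from $\xo$ to each $\xo\in K$ and each seed in $[0,1]$, in such a way that the state after each jump is a Borel function of $\xo$ and the seed. The seed is uniformly distributed. This notion allows exact knowledge of the model, unlimited memory and lookahead, and randomization.

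\begin{theorem}\label{thm:no}
There are a plant in $\R^5$ of the form
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot x&=Fx && x\in C_0,\\
x^+&=G_ux && x\in D_u,\quad u\in\{1,\dots,M\},
\end{aligned}
\end{equation}
with rational matrices and rational convex polyhedral cones, and a polytope $K$ with nonempty interior, such that:
\begin{enumerate}
\item For some $c>0$, all solutions satisfy $|x(t,j)|\le ce^{-t}2^{-j}|x(0,0)|$. All maximal solutions from $K$ have infinitely many jumps.
\item Every point of $K$ admits a Zeno-free solution.
\item Fix a Borel controller and a nondegenerate segment in $K$ parallel to the fifth axis. The points of the segment from which the solution is Zeno with probability one form a set of Hausdorff dimension one.
\item Along any Zeno-free solution from $K$, the number of jumps up to time $k\in\N$ is not bounded by any computable function of $k$.
\item The set of states that admit a Zeno-free solution is not Borel.
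\end{enumerate}
\end{theorem}

The proof uses three classical facts from effective descriptive set theory \cite[Chs.~3, 4, and~7]{Mosch}. For $\sigma\in\{0,1\}^\N$, let $\Delta(\sigma)$ be the countable set of sequences in $\N^\N$ that are hyperarithmetic, that is, $\Delta^1_1$, in $\sigma$. Write $\sigma|k$ for the first $k$ entries of $\sigma$.
\begin{itemize}
\item[(F1)] The relation $y\notin\Delta(\sigma)$ is $\Sigma^1_1$. That is, there is a decidable predicate $W$ such that $y\notin\Delta(\sigma)$ exactly when some $y'\in\N^\N$ satisfies $W(\sigma|k,y|k,y'|k)$ for all $k\ge1$.
\item[(F2)] The set $\Delta(\sigma)$ contains the Turing jump of $\sigma$, and every sequence computable from one of its members.
\item[(F3)] For each Borel map $\Phi:\{0,1\}^\N\to\N^\N$ there is $p\in\{0,1\}^\N$ such that $\Phi(\sigma)\in\Delta(\sigma)$ whenever $p$ is computable from $\sigma$.
\end{itemize}

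\begin{lemma}[Kleene]\label{lem:kleene}
There is a decidable set $\mathbb T$ of pairs of finite strings with the following property. Call $y\in\N^\N$ a \emph{branch over} $\sigma$ if $(\sigma|k,y|k)\in\mathbb T$ for all $k\ge1$. Then every $\sigma$ has a branch, and no branch over $\sigma$ belongs to $\Delta(\sigma)$.
\end{lemma}

\begin{IEEEproof}
Merge $y$ and $y'$ in (F1) entrywise by a computable pairing, and let $\mathbb T$ express $W$. Branches exist because $\Delta(\sigma)$ is countable. Each branch computes a sequence outside $\Delta(\sigma)$, so it lies outside $\Delta(\sigma)$ by (F2).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:no}]
\emph{The machine.}
Consider a nondeterministic program that reads a stream of bits $\sigma$. In round $k=0,1,\dots$, it does the following.
\begin{enumerate}
\item[a)] It reads and stores $\sigma_k$.
\item[b)] It guesses and stores $y_k\in\N$, by repeatedly choosing whether to increment a register or to stop.
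\item[c)] If $(\sigma|(k+1),y|(k+1))\in\mathbb T$, it passes through a distinguished label and begins the next round. Otherwise it loops forever without visiting that label.
\end{enumerate}
A run visits the distinguished label infinitely often exactly when it guesses a branch over the stream that it reads.

By Minsky's construction \cite[Ch.~14]{Minsky}, the deterministic computations between reads and choices can be carried out with two counters and finitely many labels. Give the distinguished label the number $0$, its successor the number $1$, and the other labels the numbers $2,\dots,\bar q$. The passage from $0$ to $1$ will be a flow, and no instruction starts at $0$. Each instruction leads from one label to another. It increments a counter, decrements a positive counter, confirms that a counter is zero, reads a specified bit, or only changes the label. At each nonzero label, some instruction is always enabled.

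\emph{The plant.}
Write $x=z\,(1,q,c_1,c_2,\omega)$, where
\begin{equation}\label{eq:cone}
z\ge0,\quad q\in[-2,\bar q],\quad c_1,c_2,\omega\in[0,1].
\end{equation}
Here $q$ is the label, a counter with value $a$ is stored as $c_i=2^{-a}$, and $\omega$ holds the unread bits. Each instruction is an input value $u$. Its guard requires \eqref{eq:cone} and that $q$ equal its source label. It sets $q$ to its target label and halves $z$. Its further guard and update, if any, are given below.
\begin{center}
\begin{tabular}{lll}
Instruction & Guard & Update\\ \hline
increment & none & $c_i^+=c_i/2$\\
decrement & $c_i\le1/2$ & $c_i^+=2c_i$\\
confirm zero & $c_i=1$ & none\\
read $0$ & $\omega\le1/2$ & $\omega^+=2\omega$\\
read $1$ & $\omega\ge1/2$ & $\omega^+=2\omega-1$
\end{tabular}
\end{center}
One more input value is enabled when \eqref{eq:cone} holds with $q\in[-2,-1]$. It halves $z$, sets $c_1=c_2=1$, and sets $q$ to the start label. Let $K$ be given by \eqref{eq:cone} with $z\in[1,2]$ and $q\in[-2,-1]$. Let $C_0$ be given by \eqref{eq:cone} with $q\in[0,1]$, and let
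\[
Fx=-x+(0,x_1,0,0,0).
\]
During flows, $\dot z=-z$, $\dot q=1$, and $c_1,c_2,\omega$ are constant. In the coordinates $x$, all updates are linear, all guards are convex polyhedral cones, and $K$ is a polytope.

Maximal solutions from $K$ correspond to runs of the machine. Each visit to label $0$ is followed by exactly one second of flow, and no other flow is possible. If infinitely many bits are read, they form a binary expansion of the initial $\omega$, and any such expansion can be read. Thus a solution from $K$ is Zeno-free exactly when it reads an expansion $\sigma$ of $\omega$ and guesses a branch over $\sigma$.

\emph{Items 1 and 2.}
All states along solutions satisfy \eqref{eq:cone}, so $z\le|x|\le cz$ for a constant $c$. Also $z(t,j)=e^{-t}2^{-j}z(0,0)$, and the machine never halts. This proves item~1. Item~2 follows from Lemma~\ref{lem:kleene}.

\emph{Item 3.}
Parametrize the segment by $\omega$ in an interval $I$. The set of pairs of $\omega$ and a seed for which label $0$ recurs is Borel. Let $E$ be the set of $\omega$ for which this has positive probability. By the uniformization theorem for Borel sets with sections of positive measure \cite[Cor.~18.7]{Kechris}, $E$ is Borel and a successful seed can be chosen as a Borel function of $\omega\in E$.

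If the number with binary expansion $\sigma$ belongs to $E$, let $\Phi(\sigma)$ be the sequence guessed under that seed. Otherwise, let $\Phi(\sigma)=0$. The guesses can be read from the labels, so $\Phi$ is Borel. Take $p$ from (F3). Suppose that $\omega\in E$ is not a dyadic rational and that its expansion $\sigma$ computes $p$. Then $\Phi(\sigma)$ is a branch over $\sigma$ that belongs to $\Delta(\sigma)$, contradicting Lemma~\ref{lem:kleene}.

Now fix a binary prefix all of whose extensions represent points of $I$. Require $\sigma_{k^2}=p_k$ whenever position $k^2$ lies beyond this prefix, and leave the other digits free. Every such $\sigma$ computes $p$. The prescribed positions have density zero, so the resulting numbers form a set of Hausdorff dimension one. All but countably many of them lie outside $E$.

\emph{Item 4.}
Suppose that a Zeno-free solution makes at most $\psi(k)$ jumps at times $t\le k$, with $\psi$ computable. The entry $y_k$ is guessed in unary at time $k$, so $y_k\le\psi(k)$. Consider the strings bounded by $\psi$ whose initial segments all pass the test in $\mathbb T$ against the stream $\sigma$ that was read. They form an infinite, computably bounded tree that is computable from $\sigma$. Its leftmost infinite path is computable from the Turing jump of $\sigma$. By (F2), this contradicts Lemma~\ref{lem:kleene}.

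\emph{Item 5.}
Suppose that the set $Z$ in question is Borel, and enumerate the finite words of inputs. From $\xo\in K\subset Z$, execute the first word that can be executed without flowing and ends at label $0$ in a state of $Z$. Such a word exists by the definition of $Z$. The following second of flow is forced, so it ends in $Z$. Repeating the procedure gives a Borel controller that is Zeno-free on all of $K$, contradicting item~3.
\end{IEEEproof}

\begin{corollary}\label{cor:no}
Extend the plant in Theorem~\ref{thm:no} by finitely many auxiliary states and inputs. Suppose that the extension satisfies Assumption~\ref{as:reg}, and that its solutions from $K$ become solutions to \eqref{eq:lin} after deleting the auxiliary components and the jumps that leave $x$ unchanged. Then there is no choice of prediction horizon, closed terminal set, lsc terminal cost, and Borel initialization of the auxiliary states such that, from every $\xo\in K$, optimal plans exist at all optimization times and all closed-loop solutions are Zeno-free.
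\end{corollary}

\begin{IEEEproof}
Record a plan by the finite list of its initial state, its states after jumps, and its terminal state. Consider the pairs of a list and a number $a$ such that some plan with that list has $\J\le a$. By Lemma~\ref{lem:comp}, these pairs form a compact set once the number of jumps is fixed and bounds are imposed on $a$ and on the states of the plan. The set of all such pairs is therefore $\sigma$-compact.

It follows that the strict sublevel sets of $\J^*$ are $\sigma$-compact, so $\J^*$ is Borel. The lists of optimal plans then form a Borel set whose section over each initial state is $\sigma$-compact. By the Arsenin--Kunugui theorem \cite[Thm.~18.18]{Kechris}, such a set has a Borel selection on its Borel domain. If the stated choice existed, executing the selected plans in full would give a Borel controller that is Zeno-free on $K$. This contradicts Theorem~\ref{thm:no}.
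\end{IEEEproof}

\begin{remark}
With $\A=\{0\}$ and $L_C=L_D=|x|^2$, the plant in Theorem~\ref{thm:no} satisfies Assumption~\ref{as:reg}, and all its complete solutions are convergent and have finite cost. Theorem~\ref{thm:ae} therefore serves almost every point of $K$, while Corollary~\ref{cor:no} shows that some points are always missed. By item~4, the envelope $\varphi$ has no computable upper bound. By item~5, the states from which Zeno behavior can be avoided do not form a sublevel set of any Borel Lyapunov or barrier function.
\end{remark}

\section{Conclusion}

For plants satisfying Assumption~\ref{as:reg} and compact targets, local Zeno-free controllability is enough for hybrid MPC with auxiliary states to stabilize without Zeno behavior, at arbitrarily small additional cost and without a dwell-time bound. Without it, almost every state admitting a convergent Zeno-free solution of finite cost can still be served, but in general not every such state.

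The results are nominal. In Example~\ref{ex:euclid}, the forced solutions from $(1,z_2,1)$, with $z_2$ irrational, approach a Zeno solution as $z_2\to0$. Thus the set of closed-loop solutions cannot always be closed under limits, which is what the usual robustness arguments require. Conditions for robustness and computable approximations of the terminal pair remain open.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:comp}}

First pass to a subsequence along which the costs tend to their lower limit. Let $a_k(t,j)$ be the cost accumulated up to $(t,j)$. The pair $(x_k,a_k)$ solves a hybrid inclusion with flow set $\Pi(C)\times\R$, jump set $\Pi(D)\times\R$, and flow and jump maps
\begin{gather*}
\{(f(x,u),e):(x,u)\in C,\ L_C(x,u)\le e\le\Lambda(x)\},\\
\{(g(x,u),a+L_D(x,u)):(x,u)\in D\}.
\end{gather*}
By Assumption~\ref{as:reg}, the two sets are closed, the maps are locally bounded with closed graphs, and the flow map has convex values. These are the hybrid basic conditions. The sequence is bounded on bounded sets of hybrid times. By \cite[Thms.~6.1 and~6.8]{GST}, a subsequence converges graphically to a solution $(x,a)$ of the inclusion, which gives item~1.

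If all the domains are unbounded, each meets every strip $c\le t+j\le c+1$ with $c\ge0$, and so does the limit domain. In the compact case, pass to a further subsequence with a constant number of jumps and convergent jump and terminal times. The flows are uniformly Lipschitz, which gives item~3.

Filippov's measurable selection lemma provides an input $u$ that makes $(x,u)$ a solution to $\HS$, with cost up to $(t,j)$ at most $a(t,j)$. Since $a(t,j)$ is a limit of values $a_k(t_k,j)$, item~2 follows.

\subsection{Proof of Lemma~\ref{lem:hor}}

The hypothesis gives $j\le J$ and $t\le t_j$. Let $s_{i+1}$ be the time at which the domain leaves level $i$, with $s_{i+1}=\infty$ if it never does. Take the least $i\ge j$ with $s_{i+1}\ge t_{i+1}$. It exists and is at most $J$, since $t_{J+1}=0$. The part of the domain from $(t,j)$ onward enters level $i$ at time $t\le t_j$ if $i=j$, and at time $s_i<t_i$ otherwise. Its time interval at level $i$ therefore meets $[t_{i+1},t_i]$.

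\begin{thebibliography}{99}

\bibitem{SA} R.~G. Sanfelice and B.~Alt{\i}n, ``Model predictive control of hybrid dynamical systems,'' arXiv:2604.21989, 2026.

\bibitem{JELS} K.~H. Johansson, M.~Egerstedt, J.~Lygeros, and S.~Sastry, ``On the regularization of Zeno hybrid automata,'' \emph{Syst. Control Lett.}, vol.~38, 1999.

\bibitem{HM} J.~P. Hespanha and A.~S. Morse, ``Stability of switched systems with average dwell-time,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1999.

\bibitem{MMA} M.~A. M\"uller, P.~Martius, and F.~Allg\"ower, ``Model predictive control of switched nonlinear systems under average dwell-time,'' \emph{J. Process Control}, vol.~22, 2012.

\bibitem{WMA} S.~Wildhagen, M.~A. M\"uller, and F.~Allg\"ower, ``Predictive control over a dynamical token bucket network,'' \emph{IEEE Control Syst. Lett.}, vol.~3, 2019.

\bibitem{CO} W.~Clark and M.~Oprea, ``Optimality of Zeno executions in hybrid systems,'' arXiv:2210.01056, 2022.

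\bibitem{CGPT} M.~Caponigro, R.~Ghezzi, B.~Piccoli, and E.~Tr\'elat, ``Regularization of chattering phenomena via bounded variation controls,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018; arXiv:1303.5796.

\bibitem{CLSS} F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.

\bibitem{G19} R.~Goebel, ``Existence of optimal controls on hybrid time domains,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol.~31, 2019.

\bibitem{AS23} B.~Alt{\i}n and R.~G. Sanfelice, ``Regularity of optimal solutions and the optimal cost for hybrid dynamical systems via reachability analysis,'' \emph{Automatica}, vol.~152, 2023.

\bibitem{dA1} L.~de Alfaro, M.~Faella, T.~A. Henzinger, R.~Majumdar, and M.~Stoelinga, ``The element of surprise in timed games,'' in \emph{Proc. CONCUR}, 2003.

\bibitem{dA2} L.~de Alfaro, T.~A. Henzinger, and R.~Majumdar, ``Discounting the future in systems theory,'' in \emph{Proc. ICALP}, 2003.

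\bibitem{KM} S.~L. de Oliveira Kothare and M.~Morari, ``Contractive model predictive control for constrained nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.

\bibitem{GH} T.~M.~P. Gommans and W.~P.~M.~H. Heemels, ``Resource-aware MPC for constrained nonlinear systems: A self-triggered control approach,'' \emph{Syst. Control Lett.}, vol.~79, 2015.

\bibitem{Kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Mosch} Y.~N. Moschovakis, \emph{Descriptive Set Theory}, 2nd~ed. American Mathematical Society, 2009.

\bibitem{Harel} D.~Harel, ``Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness,'' \emph{J. ACM}, vol.~33, 1986.

\bibitem{AH} R.~Alur and T.~A. Henzinger, ``A really temporal logic,'' \emph{J. ACM}, vol.~41, 1994.

\bibitem{HKPV} T.~A. Henzinger, P.~W. Kopke, A.~Puri, and P.~Varaiya, ``What's decidable about hybrid automata?'' \emph{J. Comput. Syst. Sci.}, vol.~57, 1998.

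\bibitem{Blackwell} D.~Blackwell, ``A Borel set not containing a graph,'' \emph{Ann. Math. Statist.}, vol.~39, 1968.

\bibitem{GST} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{Khinchin} A.~Ya. Khinchin, \emph{Continued Fractions}. University of Chicago Press, 1964.

\bibitem{Minsky} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\end{thebibliography}

\end{document}
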